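# THE EXACT-MATCH EXPONENT OF PAIRWISE DECOMPOSITION FOR MULTI-DIMENSIONAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-dimensional classification (MDC) predicts $q$ class variables with $k$ classes each. It is usually solved by decomposition into one problem per dimension or one per pair of dimensions. We determine how much Exact Match survives each decomposition. Suppose that some classifier in the class predicts the whole class vector with probability $A$, and that the learner may solve polynomially many reweighted subproblems as black boxes. With single dimensions, the optimal guarantee is $\Theta(\min\{k,\lfloor 1/A\rfloor\}^{-q})$. With pairs, it is
$$\Theta\big(q^{-m(A)}\big),\qquad m(A)=\big\lfloor (A^{-1/2}-1)^2/4\big\rfloor ,$$
for every $k\ge2$. Thus pairs turn an exponential loss into a polynomial one, and they remove the dependency on $q$ exactly when $A>1/9$. The key is a sharp Sauer–Shelah theorem for the factorization norm: a sign matrix with $p$ columns and $\gamma_2$-norm at most $\gamma$ has $O(p^{\lfloor(\gamma-1)^2/4\rfloor})$ distinct rows, and this exponent is attained for every $\gamma\ge1$. We also find the optimal coverage of list predictors, and give bounds for sparse and higher-order decompositions.

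## 1 INTRODUCTION

Many prediction tasks require several categorical answers about one object. A support ticket, for example, must be assigned a product, an urgency, a language and a responsible team. Multi-dimensional classification (MDC) models such tasks with $q$ class variables, each taking up to $k$ values (Read et al., 2014). Its strictest metric, Exact Match, gives credit only when all $q$ answers are right.

Training directly over $k^q$ class vectors is rarely feasible. Practical methods train one classifier per dimension, or one classifier with $k^2$ classes per pair of dimensions, and then combine the predictions (Arias et al., 2016; Jia & Zhang, 2020). Anonymous (2027) studies how the estimation error of both designs depends on $q$ and $k$. But Exact Match is not a sum over dimensions or over pairs. Even with unlimited data, solving the subproblems may fail to reveal a good classifier that the class contains. This raises the following question:

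*If the class contains a classifier with Exact Match $A$, how much Exact Match can be recovered by training on single dimensions, and how much by training on pairs?*

Existing reductions say little about this. Concatenating the best classifiers for the single dimensions guarantees $1-q(1-A)$, which is vacuous unless $A>1-1/q$. The reduction of Raman et al. (2024) recovers essentially all of $A$, but it enumerates the labelings of a sample and is computationally inefficient.

A complete answer faces two difficulties. *First*, the learner can reweight and relabel its examples adaptively, and can combine the resulting classifiers in any way. A lower bound must cover all such strategies. *Second*, pairwise votes can be compatible with many class vectors, and these vectors must be counted sharply. The usual count through the VC dimension gives the wrong exponent. Just above $A=1/9$, it allows about $q^8$ candidates, while the true number is bounded.

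In this paper, we reduce both the upper and the lower bounds to this counting problem, and then solve it. Our main contributions are:

- We determine the optimal Exact Match guarantee of per-dimension and of pairwise decomposition, for every $A$, up to factors independent of $q$ and $k$.
- We determine the exact growth exponent of the number of distinct rows of a sign matrix with bounded factorization norm.
- We show that chains and trees of pairs retain the exponential loss. For subproblems on $t\ge2$ dimensions, the exponent has order $A^{-1/\lfloor t/2\rfloor}$ as $A\to0$.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the Frobenius norm for matrices. Throughout, $k\ge2$.

### 2.1 Multi-Dimensional Classification

Examples $(x,y)$ are drawn from a distribution $P$ on $\mathcal X\times[k]^q$. Let $\mathcal F$ be a class of classifiers $f=(f_1,\dots,f_q):\mathcal X\to[k]^q$. Here $f_j(x)$ is a predicted label, for instance the arg max of $k$ scores.

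For $S\subseteq[q]$, let $\mathcal F_S=\{(f_j)_{j\in S}:f\in\mathcal F\}$, and write $\mathcal F_j=\mathcal F_{\{j\}}$. We call $\mathcal F$ a *product class* if $\mathcal F=\prod_j\mathcal F_j$. Our algorithms work for all classes, and our impossibility results hold already for product classes.

**Definition 1** (Decomposition learner)**.** *The oracle for $S$ receives triples $(x_i,c_i,\omega_i)$ with $c_i\in[k]^S$ and $\omega_i\ge0$. It returns some $g\in\mathcal F_S$ that maximizes $\sum_i\omega_i\mathbb I[g(x_i)=c_i]$.*

*An **order-$t$ learner** receives i.i.d. examples from $P$ and adaptively calls oracles for sets of size at most $t$. It can evaluate the returned classifiers anywhere, and has no other access to $\mathcal F$. It outputs an arbitrary, possibly randomized, predictor that makes no further oracle calls.*

### 2.2 Related Evaluation Metrics

The Exact Match of $f$ is $\mathrm{EM}(f)=\Pr[f(x)=y]$, and we put $\mathrm{opt}=\sup_{f\in\mathcal F}\mathrm{EM}(f)$. A *list predictor* returns a set $\mathcal L(x)\subseteq[k]^q$. Its coverage is $\mathrm{Cov}(\mathcal L)=\Pr[y\in\mathcal L(x)]$.

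A learner *guarantees $r$ at level $A$* if its expected Exact Match is at least $r$ whenever $\mathrm{opt}\ge A$.

### 2.3 Related Complexity Measures

**Definition 2** (Factorization norm)**.** *For a real matrix $\Sigma$, the norm $\gamma_2(\Sigma)$ is the least $\gamma$ such that $\Sigma_{ij}=\langle v_i,z_j\rangle$ for some vectors with $\|v_i\|\le\gamma$ and $\|z_j\|\le1$.*

**Definition 3** (Hidden family)**.** *Let $\mathcal S$ be a collection of subsets of $[q]$. A **$(\theta,N)$-family hidden from $\mathcal S$** consists of a set $Y$ of $N$ class vectors and distributions $(Q_y)_{y\in Y}$ on $[k]^q$ with two properties. First, $Q_y(\{y\})\ge\theta$ for all $y\in Y$. Second, for each $S\in\mathcal S$, the marginal of $Q_y$ on $S$ does not depend on $y$.*

The second property is bounded indistinguishability in the sense of Bogdanov et al. (2016).

## 3 TIGHT BOUNDS FOR MDC WITH PER-DIMENSION DECOMPOSITION

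In this section, we first state our assumption on the class. We then give two lemmas that apply to every order, and use them to settle order one. **All proofs are in the Appendix.**

**Assumption 4.** *Every $\mathcal F_j$ has Natarajan dimension at most $d$, where $d\ge1$ is known to the learner.*

The assumption is in force throughout. We use only two facts about it: it holds if $|\mathcal F_j|\le2^d$, and it implies that $\mathcal F_j$ labels any $n$ points in at most $(nk^2)^d$ ways (Shalev-Shwartz & Ben-David, 2014, Chapter 29). In particular, empirical risk minimization over all of $\mathcal F$ reaches $\mathrm{opt}-\varepsilon$ from $\widetilde O(qd/\varepsilon^2)$ examples. The losses found below are therefore caused by decomposition.

A learner is *efficient* if its sample size, number of calls, training time and prediction time are polynomial in $q,k,d$. Arithmetic operations and classifier evaluations have unit cost. The polynomial may depend on fixed parameters such as $A$ and $t$. A guarantee must hold for every $d$.

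We say that the *optimal guarantee* is $\Theta(r)$ if some efficient learner guarantees $cr$ and none guarantees more than $Cr$, where $c,C>0$ depend only on $A$.

A *block encoding of order $t$* is a map $\psi=(\psi_1,\dots,\psi_D):[k]^q\to\mathbb R^p$ in which each block $\psi_b(u)$ is a standard basis vector that depends only on $u_{S_b}$, for some $|S_b|\le t$. A *vote table* is a map $\mu:\mathcal X\to\mathbb R^p$ whose block $\mu_b(x)$ averages $\psi_b(g(x))$ over finitely many $g\in\mathcal F_{S_b}$. Different blocks need not be consistent with each other.

**Lemma 5.** *Let $\psi$ be a block encoding of order $t$. Let $\mathcal K\subseteq\mathbb R^p$ be the nonnegative orthant or, if $\mathbb R^p$ is a space of square matrices, the cone of symmetric positive semidefinite matrices. Suppose that $\mathcal K$ contains every $\psi(u)$, and let $\eta,\varepsilon\in(0,1]$. An order-$t$ learner with resources polynomial in $p,k^t,d,1/\eta,1/\varepsilon$ can compute a vote table $\mu$ such that, for all $\theta\in(0,1)$,*
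$$\Pr\Big[\operatorname{dist}\big(\mu(x)-\theta\psi(y),\,\mathcal K\big)\le\eta\Big]\ \ge\ \frac{\mathrm{opt}-\theta-\varepsilon}{1-\theta}.$$
*The probability is over the training and a fresh example.*

**Lemma 6.** *Suppose that a $(\theta,N)$-family is hidden from $\mathcal S$, whose sets have size at most $t$. Consider a learner on $\mathcal X=\{0,1,2,\dots\}$ that uses $n$ examples, makes at most $T\ge1$ calls for sets in $\mathcal S$, and outputs lists of size at most $L$. For every $\lambda\in[0,1]$, there are a product class with $|\mathcal F_j|\le2^d$, oracles for it, and a distribution such that*
$$\mathrm{opt}\ge\lambda+(1-\lambda)\theta,\qquad \mathbb E\,\mathrm{Cov}\le\lambda+\frac LN+\frac{4tT^2}{2^d}.$$

For an efficient learner, the last term is at most $1/N$ once $d$ is large. The number of examples does not enter the bound.

**Theorem 7.** *For every $A\in(0,1]$, the optimal guarantee of order-one learners at level $A$ is $\Theta\big(\min\{k,\lfloor1/A\rfloor\}^{-q}\big)$.*

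**Remark 8.** An order-one learner may use the entire class vector when it reweights an example, so it can exploit dependencies among dimensions. Nevertheless, its guarantee is exponentially small as soon as $A\le1/2$. For $A\le1/k$, it is within a constant factor of uniform guessing.

## 4 TIGHT BOUNDS FOR MDC WITH PAIRWISE DECOMPOSITION

In this section, we first count the rows of a sign matrix with bounded factorization norm. We then construct hidden families that match this count. Finally, we derive the optimal coverage and the optimal Exact Match of pairwise learners.

**Theorem 9.** *Let $w\ge1$ be an integer and let $\varepsilon\in(0,1)$. If a $\pm1$ matrix $\Sigma$ has $p$ columns and*
$$\gamma_2(\Sigma)\le\gamma\le(1-\varepsilon)(1+2\sqrt w),$$
*then it has at most $2^{\gamma^2/\varepsilon^2}(p+1)^{w-1}$ distinct rows. Conversely, for $p\ge w$, there is a $\pm1$ matrix with $p$ columns, $\binom pw$ distinct rows and $\gamma_2$-norm at most $1+2\sqrt w$.*

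*Consequently, for each fixed $\gamma\ge1$, the largest possible number of distinct rows is $\Theta_\gamma\big(p^{\lfloor(\gamma-1)^2/4\rfloor}\big)$.*

**Remark 10.** Shattering $D$ columns forces $\gamma_2\ge\sqrt D$, so the Sauer–Shelah lemma gives the exponent $\lfloor\gamma^2\rfloor$. That argument charges every informative column the cost of naming its position. Our proof separates columns whose sign is uncertain from columns whose sign is confidently mispredicted. A decoder can locate the former by itself, so each costs one bit. Only the latter cost a factor of $p$, and each of them uses a large part of the norm.

For integers $w\ge0$, define
$$\theta_w=(1+2\sqrt w)^{-2}.$$

**Proposition 11.** *For $q\ge w\ge1$, there is a $\big(\theta_w,\binom qw\big)$-family hidden from all sets of size at most two. It uses two classes per dimension.*

These two statements give matching bounds for list prediction.

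**Theorem 12.** *Fix an integer $w\ge1$.*

*(i) For every $\varepsilon>0$, there is an efficient order-two learner whose lists have size at most $C_{w,\varepsilon}\,q^{w-1}$ and satisfy*
$$\mathbb E\,\mathrm{Cov}\ge\frac{\mathrm{opt}-\theta_w}{1-\theta_w}-\varepsilon .$$

*(ii) Let $q\ge w$ and $A\in(0,1]$. For every efficient order-two learner with lists of size at most $L=L(q,k)$, there are a product class and a distribution with $\mathrm{opt}\ge A$ and*
$$\mathbb E\,\mathrm{Cov}\le\frac{(A-\theta_w)_+}{1-\theta_w}+\frac{L+1}{\binom qw}.$$

Thus the optimal coverage is asymptotically the same for all list sizes with $q^{w-1}\ll L\ll q^w$. For a single prediction, we obtain our main result.

**Theorem 13.** *For every $A\in(0,1]$, the optimal guarantee of order-two learners at level $A$ is*
$$\Theta\big(q^{-m(A)}\big),\qquad m(A)=\Big\lfloor\frac{(A^{-1/2}-1)^2}{4}\Big\rfloor .$$

**Remark 14.** We have $m(A)=w$ exactly when $\theta_{w+1}<A\le\theta_w$. The first thresholds are $\theta_1=1/9$, $\theta_2\approx0.0682$, $\theta_3\approx0.0502$ and $\theta_4=1/25$. For $k\ge20$, Theorems 7 and 13 give the following orders.

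| Level $A$ | Single dimensions | Pairs |
|---|---|---|
| $0.60$ | $1$ | $1$ |
| $0.40$ | $2^{-q}$ | $1$ |
| $0.12$ | $8^{-q}$ | $1$ |
| $0.10$ | $10^{-q}$ | $q^{-1}$ |
| $0.06$ | $16^{-q}$ | $q^{-2}$ |
| $0.05$ | $20^{-q}$ | $q^{-3}$ |

## 5 BOUNDS FOR DIFFERENT DECOMPOSITIONS

In this section, we examine the effect of training fewer pairs, and then the effect of training larger groups of dimensions.

### 5.1 Sparse Dependency Graphs

**Corollary 15.** *Fix a graph on $[q]$ with an independent set of size $\alpha$, and let $A\le1/2$. No efficient learner whose calls are restricted to vertices and edges of this graph guarantees more than $2^{1-\alpha}$ at level $A$.*

Chains, trees and matchings have $\alpha\ge q/2$, so they retain an exponential loss. By Turán's theorem, a fixed graph needs $\Omega(q^2/\log q)$ edges to permit an inverse-polynomial guarantee.

### 5.2 Higher Orders

**Theorem 16.** *Fix $t\ge2$ and put $\tau=\lfloor t/2\rfloor$. There is a constant $C_t$ such that, at every level $A\in(0,1]$:*

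- *some efficient order-$t$ learner guarantees $\Omega\big(q^{-\tau(4/A)^{1/\tau}}\big)$;*
- *the guarantee of every efficient order-$t$ learner is $O\big(q^{-\lfloor(C_tA)^{-1/\tau}\rfloor}\big)$.*

*The implied constants depend only on $A$ and $t$.*

For small $A$, triples therefore improve the pairwise exponent by at most a constant factor. Quadruples reduce its order from $1/A$ to $1/\sqrt A$.

**Remark 17** (Comparison with Related Work)**.** The closest earlier results concern reductions for multi-output learning, the complexity of sign matrices, and distributions with prescribed low-order marginals. Appendix A.1 compares them with ours and credits the techniques that we borrow.

## 6 CONCLUSION

We determined the Exact Match that can be guaranteed under the two standard decompositions of MDC. Single dimensions give a guarantee independent of $q$ above $A=1/2$ and an exponentially small one otherwise. Pairs lower this threshold to $1/9$, after which the guarantee decreases through the integer powers of $1/q$.

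The impossibility results concern black-box access and worst-case classes. They do not exclude better algorithms that use the internal structure of a particular model. Our constants also deteriorate as $A$ approaches a threshold from above. The behavior in these windows, and the exact exponents for $t\ge3$, remain open.

## A APPENDIX

### A.1 COMPARISON WITH RELATED WORK

Anonymous (2027) discusses per-dimension classes, pairwise class spaces and dependency graphs from the viewpoint of Rademacher complexity. That discussion prompted our question, but our proofs do not use its bounds. Dembczyński et al. (2010) and Wu & Zhu (2020) relate Hamming loss to Exact Match for binary labels. Raman et al. (2024) characterize multi-output learnability through single-output restrictions and leave efficient reductions open. For multi-group learning, Okoroafor (2026) shows that separate oracles cannot efficiently implement a joint oracle unless $\mathrm P=\mathrm{NP}$. Lemma 6 also covers learners that never solve the joint optimization problem.

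Linial et al. (2007) study the relations among factorization norms, margins and VC dimension. Balla et al. (2025) and Goh & Hatami (2025) prove structure theorems for Boolean matrices of bounded $\gamma_2$-norm. To our knowledge, the exponent in Theorem 9 was not previously known. Its proof combines the norm-growth idea behind perceptron bounds (Novikoff, 1962) with the distinction between mistakes and abstentions (Sayedi et al., 2010).

Lemma 5 is an application of the method of Frank & Wolfe (1956). Lower bounds based on random oracles go back at least to Freund (1995) in boosting. We enumerate lists by prefix pruning, as in Goldreich & Levin (1989). Peled et al. (2011) study the largest atom of a $t$-wise independent distribution through nonnegative polynomials, and we use the same duality in Theorem 16. Finally, the constant $9$ also appears in quantum search, where one query finds a unique marked item among $q$ with probability about $9/q$ (Grover, 1996).

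### A.2 OUTLINE OF THE PROOFS

Appendix A.3 states the standard facts that we use. Appendices A.4, A.5 and A.6 prove the results of Sections 3, 4 and 5, in the order in which they were stated.

### A.3 PRELIMINARIES

**(F1) Symmetrization and Massart's lemma.** Suppose that a class of functions with values in $[-B,B]$ has at most $\Pi$ restrictions to any $n$ points. Then the mean of an empirical maximizer is, in expectation, within $2B\sqrt{2\ln\Pi/n}$ of the supremum of the means (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

**(F2) Sauer–Shelah lemma.** A subset of $\{\pm1\}^p$ that shatters no more than $D$ coordinates has at most $(p+1)^D$ elements (Shalev-Shwartz & Ben-David, 2014, Chapter 6).

**(F3) Hypercontractivity.** Let $g$ be a polynomial of degree at most $t$ in independent Bernoulli variables with a common mean in $[1/3,2/3]$. Then $(\mathbb Eg^2)^{1/2}\le C\,\mathbb E|g|$, where $C$ depends only on $t$ (O'Donnell, 2014, Chapter 10).

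### A.4 Tight Bounds for MDC with Per-Dimension Decomposition

#### A.4.1 Proof of Lemma 5

**Proof Sketch:** We use a smooth concave surrogate that measures how much of $\psi(y)$ can be subtracted from a vote table while staying near $\mathcal K$. Its linearization separates over the blocks, so the oracles can maximize it.

**Step 1: The surrogate.** For $\mu\in\mathbb R^p$, define
$$\phi(\mu,y)=\max_{a\in[0,1],\ s\in\mathcal K}\Big\{a-\eta^{-2}\|\mu-a\psi(y)-s\|^2\Big\}.$$
The objective is jointly concave in $(\mu,a,s)$, so $\phi(\cdot,y)$ is concave. Moreover,
$$\phi\le1,\qquad \phi(\psi(u),y)\ge\mathbb I[u=y].\tag{1}$$
For the second inequality, take $(a,s)=(1,0)$ if $u=y$, and $(a,s)=(0,\psi(u))$ otherwise.

Let $R=\mu-a\psi(y)-s$ be the residual at a maximizer, and put $G=-2\eta^{-2}R$. For every $\mu'$,
$$-\eta^{-2}\|\mu'-\mu\|^2\ \le\ \phi(\mu',y)-\phi(\mu,y)-\langle G,\mu'-\mu\rangle\ \le\ 0.\tag{2}$$
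The left inequality follows by keeping $(a,s)$ fixed. It forces every supergradient at $\mu$ to equal $G$, which gives the right inequality.

Comparison with $(a,s)=(0,0)$ gives $\|R\|^2\le\|\mu\|^2+\eta^2$. Vote tables satisfy $\|\mu(x)\|^2\le D$, so for them $\|G\|\le B:=2\eta^{-2}\sqrt{D+1}$.

**Step 2: One round.** Start with $\mu^0=0$. In round $\ell$, let $G(x,y)$ be the gradient at $\mu^{\ell-1}(x)$, and draw $n$ fresh examples. For each block $b$, call the oracle for $S_b$ on all pairs $(x_i,c)$ with $c\in[k]^{S_b}$, using the weights
$$B+\langle G_b(x_i,y_i),\psi_b(c)\rangle\ \ge0 .$$
The answer $g_b$ maximizes $\sum_i\langle G_b(x_i,y_i),\psi_b(g(x_i))\rangle$ over $g\in\mathcal F_{S_b}$. By (F1), its expected population suboptimality is at most $2B\sqrt{2td\ln(nk^2)/n}$. A polynomial $n$ makes this at most $\varepsilon/(4D)$.

Computing $G$ requires solving a convex program of polynomial size. The objective is strongly concave in the residual, so each entry of $G$ can be found within $\varepsilon/(8D)$ in polynomial time. Using these approximations, clipped to $[-B,B]$, adds at most $\varepsilon/(4D)$ to the suboptimality of a block.

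Put $\nu^\ell=(\psi_b\circ g_b)_b$ and $\mu^\ell=(1-1/\ell)\mu^{\ell-1}+\nu^\ell/\ell$. Then $\mu^\ell$ is a vote table.

**Step 3: Convergence.** Fix $f\in\mathcal F$, and write $F(\mu)=\mathbb E_{x,y}\,\phi(\mu(x),y)$. By (1), $F(\psi\circ f)\ge\mathrm{EM}(f)$. Conditionally on the earlier rounds, Step 2 and the right side of (2) give
$$\mathbb E\langle G,\nu^\ell-\mu^{\ell-1}\rangle\ \ge\ F(\psi\circ f)-F(\mu^{\ell-1})-\varepsilon/2 .$$
Let $\Delta_\ell=F(\psi\circ f)-\mathbb EF(\mu^\ell)$. Since $\|\nu^\ell(x)-\mu^{\ell-1}(x)\|^2\le2D$, the left side of (2) gives
$$\ell\Delta_\ell\le(\ell-1)\Delta_{\ell-1}+\frac\varepsilon2+\frac{2D}{\eta^2\ell}.$$
Hence $\Delta_T\le\varepsilon/2+2D(1+\ln T)/(\eta^2T)\le\varepsilon$ for a polynomial $T$. As $f$ was arbitrary, $\mu=\mu^T$ satisfies $\mathbb E\,\phi(\mu(x),y)\ge\mathrm{opt}-\varepsilon$.

**Step 4: From the surrogate to the cone.** Since $\phi\le1$, we have
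$$\Pr[\phi\ge\theta]\ge\frac{\mathrm{opt}-\theta-\varepsilon}{1-\theta}.$$
On this event, the maximizer has $a\ge\theta$ and $\|R\|\le\eta$. Thus $\mu(x)-\theta\psi(y)$ is within $\eta$ of $(a-\theta)\psi(y)+s\in\mathcal K$. ∎

#### A.4.2 Proof of Lemma 6

**Proof Sketch:** We plant one good classifier among random decoys. On each permitted set it has the law of a decoy, so it is unlikely to affect any oracle answer.

**Step 1: A random instance.** Fix $y_0\in Y$ and a large integer $X$. The input distribution has mass $\lambda$ at $0$ and is otherwise uniform on $[X]$. Outside $[X]$, the label and all classifiers equal $y_0$.

Independently for each $x\in[X]$, draw a label $y(x)$ uniformly from $Y$, and then draw $h^*(x)$ from $Q_{y(x)}$. Let $H=2^d$. Independently of these draws, create decoys $h^1,\dots,h^H$ whose values on $[X]$ are i.i.d. from $Q_{y_0}$.

A *pool* of classifiers defines a product class, in which each coordinate can be taken from any member of the pool. The actual pool is $\{h^1,\dots,h^{H-1},h^*\}$. Each oracle breaks ties by a fixed order on functions that does not depend on the pool. We include any randomness of the output predictor among the learner's coins.

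**Step 2: The planted classifier rarely matters.** The *reference run* uses the same sample and coins with the pool $\{h^1,\dots,h^{H-1}\}$. Let $E_\ell(h)$ be the event that adding $h$ to this pool would change the answer to the $\ell$-th call of the reference run.

Condition on the labels, the sample, the coins and the first $H-1$ decoys. The $\ell$-th call and its set $S$ are then fixed, and $E_\ell(h)$ depends only on $h_S$. By Definition 3, $h^*_S$ and $h^H_S$ have the same conditional law. Therefore
$$\Pr E_\ell(h^*)=\Pr E_\ell(h^H).$$

Now consider the run with all $H$ decoys. Call an index *pivotal* if deleting that decoy would change the answer to some call of this run. Each answer can be assembled from at most $t$ decoys, and deleting any other decoy leaves it unchanged. So at most $tT$ indices are pivotal. By exchangeability, $H$ is pivotal with probability at most $tT/H$.

If some $E_\ell(h^H)$ occurs, this run and the reference run make the same call at the first such $\ell$. Then $H$ is pivotal. It follows that $\Pr E_\ell(h^*)\le tT/H$ for every $\ell$. By a union bound, the actual run differs from the reference run with probability at most $tT^2/H$.

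**Step 3: Fixing the instance.** In the reference run, condition on the sample, the coins and the decoys. The labels at unsampled points are independent and uniform on $Y$, so each is covered with probability at most $L/N$. Sampled points of $[X]$ have total mass at most $n/X$. Hence, by a variance bound and Step 2, the quantity $W=(\mathrm{Cov}-\lambda-L/N)_+$ of the actual run satisfies
$$\mathbb EW\le\frac{tT^2}H+\frac nX+\frac1{\sqrt X}.$$

The indicators $\mathbb I[h^*(x)=y(x)]$, $x\in[X]$, are i.i.d. with mean at least $\theta$. By the central limit theorem, for large $X$ their average is at least $\theta$ with probability at least $1/3$. On this event, $\mathrm{opt}\ge\lambda+(1-\lambda)\theta$. Some instance in this event has conditional mean of $W$ at most $3\,\mathbb EW$. For large $X$, this is at most $4tT^2/H$. ∎

#### A.4.3 Proof of Theorem 7

Let $e(u)\in\{0,1\}^{qk}$ be the one-hot encoding, so that $e(u)_{j,c}=\mathbb I[u_j=c]$. Put $s=\min\{k,\lfloor1/A\rfloor\}$.

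Choose $\theta<A$ and $\eta>0$, depending only on $A$, with $\theta-\eta>1/(\lfloor1/A\rfloor+1)$. Apply Lemma 5 with $\psi=e$, the nonnegative orthant, and $\varepsilon=(A-\theta)/2$. With probability at least $(A-\theta)/2$, every true label has vote share at least $\theta-\eta$. In each dimension, at most $s$ classes have such a share. Guess independently and uniformly among them, or arbitrarily if there are none. This guarantees $\frac12(A-\theta)s^{-q}$.

For the converse, let $Y=\mathbb Z_s^q$, and let $Q_y$ be uniform on $\{y+(c,\dots,c):c\in\mathbb Z_s\}$. Every one-dimensional marginal is uniform, and $Q_y(\{y\})=1/s\ge A$. Lemma 6, with $\lambda=0$, $L=1$ and large $d$, bounds the guarantee of any efficient learner by $2s^{-q}$. ∎

### A.5 Tight Bounds for MDC with Pairwise Decomposition

#### A.5.1 Proof of Theorem 9

**Proof Sketch:** We encode a row by revealing some of its entries, always resolving uncertain columns first. Thus every column is confidently predicted when the first mistake is corrected. This gives all columns a component along one known direction, which makes each correction more expensive in norm.

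**Step 1: Revealing one entry.** Fix a factorization with column vectors $\|z_j\|\le1$. Let $\sigma$ be a row, so that $\sigma_j=\langle v,z_j\rangle$ with $\|v\|\le\gamma$.

For $J\subseteq[p]$, let $V_J=\operatorname{span}\{z_j:j\in J\}$, and let $v_J$ be the orthogonal projection of $v$ onto $V_J$. The entries $(\sigma_j)_{j\in J}$ determine $v_J$. If $\langle v_J,z_j\rangle\ne\sigma_j$, then $z_j\notin V_J$, and one Gram–Schmidt step gives
$$\|v_{J\cup\{j\}}\|^2=\|v_J\|^2+\frac{(\sigma_j-\langle v_J,z_j\rangle)^2}{\operatorname{dist}(z_j,V_J)^2}.\tag{3}$$

**Step 2: The encoding.** Start with $J=\emptyset$, and repeat the first applicable rule.

- **Query.** If some $j$ has $|\langle v_J,z_j\rangle|<1-\varepsilon$, take the least such $j$. Record the bit $\sigma_j$ and add $j$ to $J$.
- **Correct.** If some $j$ has $\operatorname{sign}\langle v_J,z_j\rangle\ne\sigma_j$, take the least such $j$. Record the index $j$ and add it to $J$.
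- **Stop.**

Every query or correction adds a new index, so the procedure ends. By (3), each query raises $\|v_J\|^2$ by at least $\varepsilon^2$. There are therefore at most $\gamma^2/\varepsilon^2$ queries.

**Step 3: There are fewer than $w$ corrections.** Suppose that there are at least $w$. Let $v^0$ be the value of $v_J$ just before the first one. No query was possible at that time, so
$$|\langle v^0,z_j\rangle|\ge1-\varepsilon\qquad\text{for every }j\in[p].$$
Put $\beta=(1-\varepsilon)^2/\|v^0\|^2$. From that time on, $V_J$ contains $v^0$. Hence $\operatorname{dist}(z_j,V_J)^2\le1-\beta$ for every $j$. The first corrected column lies outside the current span, so $0<\beta<1$.

At each correction, $|\sigma_j-\langle v_J,z_j\rangle|\ge2-\varepsilon$. By (3) and the Cauchy–Schwarz inequality,
$$\gamma^2\ \ge\ \frac{(1-\varepsilon)^2}{\beta}+\frac{w(2-\varepsilon)^2}{1-\beta}\ \ge\ \big(1-\varepsilon+(2-\varepsilon)\sqrt w\big)^2\ >\ (1-\varepsilon)^2(1+2\sqrt w)^2 .$$
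This contradicts the hypothesis.

**Step 4: Counting.** Pad the recorded bits to length $\lfloor\gamma^2/\varepsilon^2\rfloor$. Separately, pad the recorded indices with a stop symbol to length $w-1$.

A decoder who knows the $z_j$ can replay the procedure. It recognizes each query and its position from $v_J$, and reads the next bit. When no query applies, it reads the next index $j$ and infers $\sigma_j=-\operatorname{sign}\langle v_J,z_j\rangle$. If no index remains, it outputs the predicted signs, which equal $\sigma$. Thus distinct rows have distinct codes, and there are at most $2^{\gamma^2/\varepsilon^2}(p+1)^{w-1}$ of them.

**Step 5: Sharpness.** Let $\gamma=1+2\sqrt w$, and let $b_0,\dots,b_p$ be orthonormal. For $j\in[p]$ and $I\subseteq[p]$ with $|I|=w$, set
$$z_j=\gamma^{-1/2}b_0+(1-1/\gamma)^{1/2}b_j,\qquad v_I=\gamma^{1/2}b_0-2(1-1/\gamma)^{-1/2}\sum_{i\in I}b_i .$$
Then $\langle v_I,z_j\rangle=1-2\,\mathbb I[j\in I]$. Also $\|z_j\|=1$ and $\|v_I\|^2=\gamma+4w\gamma/(\gamma-1)=\gamma^2$.

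Finally, for any $\gamma\ge1$, the integer $m=\lfloor(\gamma-1)^2/4\rfloor$ satisfies $1+2\sqrt m\le\gamma<1+2\sqrt{m+1}$. Apply the upper bound with $w=m+1$, and the construction with $w=m$. If $m=0$, a single row serves as the construction. ∎

#### A.5.2 Proof of Proposition 11

Name the two classes $\pm1$, and let $Y$ consist of the vectors with exactly $w$ entries equal to $-1$. Put
$$r=\sqrt w,\qquad \kappa=\frac r{1+r},\qquad \rho=\frac{1+r}{2r^2}\in(0,1].$$

Fix $y\in Y$, and let $I$ be the set of its negative entries. Define a distribution $R_y$ by three draws.

1. Let $B=\kappa$ with probability $\rho$, and $B=0$ otherwise.
2. Given $B$, draw independent signs $u_j$, $j\in I$, with mean $B$. Let $\bar u$ be their average.
3. Given these, draw independent signs $u_j$, $j\notin I$, with mean $\kappa\bar u$.

Set $Q_y=\theta_w\delta_y+(1-\theta_w)R_y$.

We have $\rho\kappa=1/(2r)$ and $\rho\kappa^2=1/(2(1+r))$. Therefore
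$$\mathbb E\bar u^2=\frac1{r^2}+\frac{r^2-1}{r^2}\cdot\frac1{2(1+r)}=\rho .$$
By symmetry, $\mathbb E[u_i\bar u]=\rho$ for each $i\in I$. The monomials of degree one and two thus have the following values.

| Monomial | Value at $y$ | Mean under $R_y$ |
|---|---|---|
| $u_i$, $i\in I$ | $-1$ | $\rho\kappa$ |
| $u_j$, $j\notin I$ | $+1$ | $\rho\kappa^2$ |
| $u_iu_j$, both in $I$ | $+1$ | $\rho\kappa^2$ |
| $u_iu_j$, exactly one in $I$ | $-1$ | $\rho\kappa$ |
| $u_iu_j$, neither in $I$ | $+1$ | $\rho\kappa^2$ |

Since $1-\theta_w=4r(1+r)\theta_w$, the mean of each monomial under $Q_y$ is either
$$\theta_w\Big(-1+\frac{4r(1+r)}{2r}\Big)\qquad\text{or}\qquad\theta_w\Big(1+\frac{4r(1+r)}{2(1+r)}\Big).$$
Both expressions equal $1/(1+2r)$, whatever $y$ is. These moments determine all marginals on at most two coordinates. ∎

#### A.5.3 Proof of Theorem 12

**Proof Sketch:** We list the class vectors whose rank-one encoding fits under the matrix of pairwise votes. A square root of that matrix factorizes the list, and Theorem 9 bounds its size.

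**Step 1: The list.** Choose $\theta\in(\theta_w,1)$, and then $\delta\in(0,1]$ such that
$$\gamma:=\sqrt{(1+\delta)/\theta}<1+2\sqrt w .$$
The map $\psi(u)=e(u)e(u)^\top$ is a block encoding of order two, with one $k\times k$ block for each ordered pair of dimensions. Apply Lemma 5 with the positive semidefinite cone, $\eta=\delta/k$ and accuracy $\varepsilon'$. Define
$$M(x)=\tfrac12\big(\mu(x)+\mu(x)^\top\big)+\eta I,\qquad \mathcal L(x)=\big\{u:\ M(x)\succeq\theta\,e(u)e(u)^\top\big\}.$$

Symmetrization does not increase the Frobenius norm, and this norm dominates the operator norm. Hence the event in Lemma 5 implies $y\in\mathcal L(x)$. The expected coverage is therefore at least $(\mathrm{opt}-\theta-\varepsilon')/(1-\theta)$. Taking $\theta$ close to $\theta_w$ and $\varepsilon'$ small, in terms of $w$ and $\varepsilon$ only, gives the coverage in (i).

**Step 2: Its size.** Fix $x$ with $\mathcal L(x)\ne\emptyset$, so that $M=M(x)\succeq0$. Each diagonal block of $M$ is a diagonal matrix of trace $1+\delta$. If some $u\in\mathcal L(x)$ has $u_j=c$, then the diagonal entry indexed by $(j,c)$ is at least $\theta$. Hence at most $\gamma^2q$ pairs $(j,c)$ occur in the list.

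For $u\in\mathcal L(x)$, the defining inequality puts $e(u)$ in the range of $M$. Evaluating that inequality at the vector $M^+e(u)$, where $M^+$ is the pseudoinverse, gives $e(u)^\top M^+e(u)\le1/\theta$.

Let $\zeta_{j,c}\in\mathbb R^{qk}$ vanish outside block $j$, equal $+1$ at $(j,c)$, and equal $-1$ elsewhere in that block. Put
$$v_u=\sqrt{1+\delta}\,(M^+)^{1/2}e(u),\qquad z_{j,c}=\frac{M^{1/2}\zeta_{j,c}}{\sqrt{1+\delta}}.\tag{4}$$
Then $\|v_u\|\le\gamma$ and $\|z_{j,c}\|=1$, and
$$\langle v_u,z_{j,c}\rangle=\langle e(u),\zeta_{j,c}\rangle=2\,\mathbb I[u_j=c]-1 .$$
Take the pairs $(j,c)$ that occur in the list as columns. Distinct list members give distinct rows. By Theorem 9,
$$|\mathcal L(x)|\le C_{w,\gamma}(\gamma^2q+1)^{w-1}\le C_{w,\varepsilon}\,q^{w-1}.$$

**Step 3: Its computation.** Define $\mathcal L_j(x)\subseteq[k]^j$ by the same test on the principal submatrix of the first $j$ dimensions. Step 2 bounds each of these lists. Every member of $\mathcal L_{j+1}(x)$ extends a member of $\mathcal L_j(x)$. Extending and pruning therefore computes $\mathcal L(x)$ with $O(kq^w)$ tests of positive semidefiniteness. This proves (i).

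**Step 4: The converse.** Apply Lemma 6 to the family of Proposition 11, with $\lambda=(A-\theta_w)_+/(1-\theta_w)$. Then $\mathrm{opt}\ge\max\{A,\theta_w\}$. Since $T$ is polynomial in $d$, we can choose $d$ so that $8T^22^{-d}\le1/\binom qw$. This proves (ii). ∎

#### A.5.4 Proof of Theorem 13

Let $m=m(A)$, so that $\theta_{m+1}<A\le\theta_m$. Apply Theorem 12(i) with $w=m+1$ and $\varepsilon=(A-\theta_{m+1})/2$. The lists have size $O(q^m)$ and expected coverage at least $\varepsilon$. Predict a uniformly random member of the list, or anything if it is empty. This guarantees $\Omega(q^{-m})$.

If $1\le m\le q$, Theorem 12(ii) with $w=m$ and $L=1$ bounds the guarantee of any efficient learner by $2/\binom qm\le2m^mq^{-m}$. If $m=0$ or $q<m$, the trivial bound $1$ is already $O(q^{-m})$, with a constant depending only on $A$. ∎

### A.6 Bounds for Different Decompositions

#### A.6.1 Proof of Corollary 15

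Use the family of Appendix A.4.3 with $s=2$ on the independent set, and keep all other coordinates constant. A vertex or an edge contains at most one nonconstant coordinate. We thus obtain a $(1/2,2^\alpha)$-family hidden from all permitted sets. Apply Lemma 6 with $\lambda=0$, $L=1$ and large $d$. ∎

#### A.6.2 Proof of Theorem 16

**Step 1: The learner.** Repeat Appendix A.5.3 with $e(u)^{\otimes\tau}$ in place of $e(u)$. This vector has one block of size $k^\tau$ for each tuple in $[q]^\tau$, and the resulting matrix encoding has order $2\tau\le t$. Take $\eta=k^{-\tau}$, $\theta=A/2$ and accuracy $A/4$. The expected coverage is at least $A/4$.

Every diagonal block of $M$ is diagonal with trace $2$. Put $\gamma^2=2/\theta=4/A$. The block $(j,\dots,j)$ shows that at most $\gamma^2$ classes of dimension $j$ occur in the list.

Any $\pm1$ function $\chi$ of at most $\tau$ dimensions is the inner product of $e(u)^{\otimes\tau}$ with a sign vector supported on one block. Construction (4), with $\delta=1$, therefore gives $\chi(u)=\langle v_u,z_\chi\rangle$ on the list, where $\|v_u\|\le\gamma$ and $\|z_\chi\|=1$.

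Suppose that the list shatters $D\ge\tau$ of the tests $2\,\mathbb I[u_j=c]-1$. Draw $u$ uniformly from $2^D$ list members that realize all sign patterns. The $\binom D\tau$ products $\chi$ of $\tau$ distinct tests are then orthonormal. Hence
$$\binom D\tau=\mathbb E\Big\langle v_u,\sum_\chi\chi(u)z_\chi\Big\rangle\le\gamma\Big(\mathbb E\Big\|\sum_\chi\chi(u)z_\chi\Big\|^2\Big)^{1/2}=\gamma\binom D\tau^{1/2}.$$
Since $\binom D\tau\ge(D/\tau)^\tau$, we get $D\le\tau(4/A)^{1/\tau}$. This bound also holds when $D<\tau$.

By (F2), the list has at most $(\gamma^2q+1)^{\tau(4/A)^{1/\tau}}$ members. The same bound holds for the prefix lists defined by the blocks in $[j]^\tau$, so enumeration takes polynomial time. A uniformly random member gives the stated guarantee.

**Step 2: An inequality for nonnegative polynomials.** Below, $C$ denotes constants that depend only on $t$. Let $p_0,\dots,p_t$ be distinct, equally spaced points of $[1/3,2/3]$. Let $\nu$ be the uniform mixture of the laws $\mathrm{Bernoulli}(p_i)^{\otimes q}$. We claim that
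$$g(y)\le C_t\,w^\tau\,\mathbb E_\nu g\tag{5}$$
for every $y\in\{0,1\}^q$ of weight $w\ge1$, and every multilinear $g$ of degree at most $t$ that is nonnegative on $\{0,1\}^q$.

Let $g_p$ be the polynomial in the $w$ coordinates of the support of $y$ obtained by setting all other coordinates to $p$. For $p\in[0,1]$, it is an average of restrictions of $g$, so it is nonnegative on $\{0,1\}^w$. The map $p\mapsto g_p(\mathbf 1)$ has degree at most $t$. Lagrange interpolation gives
$$g(y)=g_0(\mathbf 1)\le C\sum_ig_{p_i}(\mathbf 1).\tag{6}$$

Fix $p=p_i$, and let $\mathbb E_p$ denote expectation under $\mathrm{Bernoulli}(p)^{\otimes w}$. Expand $g_p$ in the orthonormal basis
$$\prod_{j\in J}\frac{u_j-p}{\sqrt{p(1-p)}},\qquad J\subseteq[w].$$
Write $g_p=g'+g''$, where $g'$ collects the terms with $|J|\le2\tau$. There are at most $Cw^{2\tau}$ such basis functions, and each is bounded by $2^\tau$. The Cauchy–Schwarz inequality and (F3) give
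$$\max|g'|\le Cw^\tau(\mathbb E_pg_p^2)^{1/2}\le Cw^\tau\,\mathbb E_pg_p .$$

If $t$ is even, then $g''=0$. If $t$ is odd, all terms of $g''$ have $|J|=t$. Since $g_p(\mathbf 0)\ge0$, we then have
$$g''(\mathbf 1)=-\Big(\frac{1-p}p\Big)^tg''(\mathbf 0)\le\Big(\frac{1-p}p\Big)^tg'(\mathbf 0)\le2^t\max|g'| .$$
In both cases, $g_p(\mathbf 1)\le Cw^\tau\,\mathbb E_pg_p$. Substituting into (6) proves (5), because $\sum_i\mathbb E_{p_i}g_{p_i}=(t+1)\,\mathbb E_\nu g$.

**Step 3: The hidden family.** Put $\theta=1/(C_tw^\tau)$. By (5), the functional $g\mapsto\mathbb E_\nu g-\theta g(y)$ is nonnegative on all nonnegative polynomials of degree at most $t$. By Farkas' lemma, it agrees on polynomials of this degree with integration against a nonnegative measure $R_y$ on $\{0,1\}^q$.

Thus $Q_y=\theta\delta_y+R_y$ is a probability distribution with the same marginals as $\nu$ on all sets of size at most $t$. The vectors of weight $w$ form a $\big(\theta,\binom qw\big)$-family hidden from these sets.

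Take $w=\lfloor(C_tA)^{-1/\tau}\rfloor$. If $1\le w\le q$, then $\theta\ge A$, and Lemma 6 bounds the guarantee of any efficient learner by $2/\binom qw=O(q^{-w})$. In the remaining cases, the trivial bound $1$ suffices. ∎
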